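# Computationally Sufficient Pooling of Populations for Joint Matrix Estimators with Pairwise Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening rules for the joint estimation of $K$ matrices of size $d\times d$ split the variables into blocks, but leave $K$ matrices to be estimated. We ask which populations can be pooled before the loss has been chosen. For the all-pairs Fused Lasso penalty, the answer depends sharply on convexity. Over all generators, convex or not, we identify the coarsest partition of the populations that can be pooled without error. This partition and its class means form a computationally minimal reduction, and they can be found in nearly linear time. For the smaller family of convex sign-invariant generators studied by Sasan and Vu, more pooling is sometimes possible, but deciding whether two populations can be pooled is coNP-hard. Unless P = NP, the least number of pooled classes cannot be approximated in polynomial time within a factor $K^{1/2-\varepsilon}$.

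## 1 Introduction

When data come from many related populations, such as subjects in an imaging study, it is common to estimate one matrix per population and to penalize all pairwise differences. The fused Joint Graphical Lasso (Danaher et al., 2014) is the standard example. A typical iteration requires $K$ eigendecompositions of order $d$, so both dimensions limit its use.

Block screening rules address the dimension $d$ (Danaher et al., 2014; Yang et al., 2015; Tang et al., 2015; Wang et al., 2026). Building on computational sufficiency (Vu, 2018b), Sasan and Vu showed that one such rule serves a whole family of estimators, including joint precision, covariance, PCA and Ising estimators. Their reduction does not change $K$. Yet a fusion penalty is designed to make estimates coincide, and populations whose estimates must coincide could be merged at the outset. This suggests our question: *which populations can be pooled for every estimator in a family at once?*

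The closest results fix either the loss or the dimension. For scalar parameters and convex losses, the fused least squares fit determines the other fits (Dümbgen & Kovac, 2009; Vu, 2018a). For least squares with a Euclidean fusion norm, the clusters are the maximal sets that would fuse in isolation (Chiquet et al., 2017; Jiang et al., 2020; Dunlap & Mourrat, 2024). We borrow the term *cohesive* for such sets from the last paper. Li & Li (2026) prove exact pooling with high probability in a multitask regression model. With matrices and an entrywise penalty, we will see that the least squares clusters cannot in general be pooled for other losses.

Several of our tools are established ones. The sufficiency argument uses an improving map, as in the literature on persistency (Shekhovtsov, 2014; Lange et al., 2019). Splitting along a minimum cut is familiar from total variation denoising (Hochbaum, 2001). The algorithm uses ideas of Hopcroft (1971), Megiddo (1979) and Overmars & van Leeuwen (1981).

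### 1.1 Contributions

1. We determine exactly which partitions can be pooled for all generators, and prove that the resulting reduction is computationally minimal.
2. We compute this reduction in $O(d^2K\log^4K)$ arithmetic operations.
3. For the convex family of Sasan and Vu, we prove that optimal pooling is hard both to decide and to approximate.

To our knowledge, neither the loss-free characterization nor its complexity has been studied before. Section 2 defines the families, Section 3 states the main results, Section 4 treats computation, and Section 5 discusses limitations. The proofs are in the appendix.

**Notation.** An input is a tuple $\mathbb X=(X_1,\dots,X_K)$ of symmetric matrices. We write $X_{k,e}$ for entry $e$ of $X_k$ and call $(X_{1,e},\dots,X_{K,e})$ the *profile* of $e$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The mean of the $X_k$ over $S\subseteq[K]$ is $\bar X_S$.

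## 2 Joint Estimation with Pairwise Fusion

Fix $\lambda_1\ge0$ and $\lambda_2>0$. A *generator* is a function $A$ from symmetric matrices to $\mathbb R\cup\{+\infty\}$ that is finite somewhere. Its estimator $T_A(\mathbb X)$ is the possibly empty set of minimizers of

$$
F^A(\mathbb X;\Theta)=\sum_{k=1}^K\Big[A(\Theta_k)-\langle X_k,\Theta_k\rangle+\lambda_1\|\Theta_k\|_1\Big]+\lambda_2\sum_{k<l}\|\Theta_k-\Theta_l\|_1. \tag{2.1}
$$

We compare two families.

**Convex invariant generators.** The family $\mathcal M$ uses the closed convex generators satisfying $A(D\theta D)=A(\theta)$ for all diagonal sign matrices $D$. It is the family of Sasan and Vu for the Fused Lasso penalty on a complete graph.

**All generators.** The family $\mathcal U\supset\mathcal M$ places no restriction on $A$. It includes sparse PCA over rank-$r$ projections without the Fantope relaxation, as well as estimators with $\ell_0$, SCAD or MCP sparsity penalties.

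**Definition 2.1.** A partition of $[K]$ is *safe* for a family at $\mathbb X$ if every estimator in the family that has a solution at $\mathbb X$ has one that is constant on each class. A set $S$ is safe if the partition into $S$ and singletons is safe.

## 3 Computationally Sufficient Pooling

### 3.1 Sufficiency and Minimality

Following Vu (2018b), a map $R$ is *computationally sufficient* for a family if each member $T$ admits a set-valued map $f_T$ such that $f_T(R(\mathbb X))\subseteq T(\mathbb X)$, with the left side nonempty whenever the right side is. It is *computationally minimal* if, in addition, it is a function of every computationally sufficient map.

### 3.2 Cohesive Pooling is Computationally Minimal

**Definition 3.1.** A nonempty set $S\subseteq[K]$ is *cohesive* if

$$
\|\bar X_P-\bar X_{S\setminus P}\|_\infty\le\lambda_2|S|\qquad\text{for all }\emptyset\ne P\subsetneq S.
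$$

It is *cohesive in entry $e$* if this holds for that entry alone.

**Theorem 3.2.**

(a) *For every input, the maximal cohesive sets form a partition $\Pi(\mathbb X)$ of $[K]$. It coarsens as $\lambda_2$ increases.*

(b) *A partition is safe for $\mathcal U$ at $\mathbb X$ if and only if it refines $\Pi(\mathbb X)$. Moreover, some generator has a unique solution at $\mathbb X$ whose classes of equal matrices are exactly those of $\Pi(\mathbb X)$.*

(c) *The reduction $R(\mathbb X)=\big(\Pi(\mathbb X),(\bar X_S)_{S\in\Pi(\mathbb X)}\big)$ is computationally minimal for $\mathcal U$.*

**A shared dendrogram.** As $\lambda_2$ varies, $\Pi$ is a hierarchical clustering of the populations that depends on neither $A$ nor $\lambda_1$. It does for populations what single linkage does for variables.

**Least squares pools too much.** Take $K=3$, $\lambda_1=0$, $\lambda_2=1$, and two nonzero profiles, $(0,0,10)$ and $(2,-2,0)$. Least squares treats the profiles separately. It fits a constant to the second one, and so gives populations 1 and 2 the same matrix. However, $\Pi$ consists of singletons. In the second entry, populations 1 and 2 are held together only through population 3, which another generator can move away.

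### 3.3 Optimal Pooling for Convex Generators is Intractable

Since $\mathcal M\subset\mathcal U$, the partition $\Pi$ is safe for $\mathcal M$. It cannot be improved by a rule that sees only which nonzero profiles occur.

**Proposition 3.3.** *For every $\mathbb X$ there is a diagonal input, of larger dimension and with the same set of nonzero profiles, at which a partition is safe for $\mathcal M$ if and only if it refines $\Pi(\mathbb X)$.*

At a given input, convexity can force additional populations to coincide. Finding all such coincidences is hard.

**Theorem 3.4.** *Fix $\lambda_1\ge0$ and a rational $\lambda_2>0$, and let $d$ and $K$ be part of the input. The following hold even for rational, positive definite, diagonal inputs.*

(a) *Deciding whether a given pair of populations is safe for $\mathcal M$ is coNP-hard.*

(b) *Let $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm always returns a safe partition for $\mathcal M$ with at most $K^{1/2-\varepsilon}$ times the least possible number of classes.*

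(c) *Deciding whether some computationally sufficient reduction for $\mathcal M$ takes the same value at two given inputs is coNP-hard. Hence no computationally minimal reduction for $\mathcal M$ is computable in polynomial time, unless P = NP.*

In (c), computing a reduction means producing a canonical encoding of its value.

**The role of convexity.** Removing some populations from a set can destroy the cohesion of the rest, so separations occur in cascades. A nonconvex generator can use the same entry at several stages of a cascade. In our construction, cyclic monotonicity of subgradients forces a convex generator to use certain entries either early or late, but not both. These choices encode a set splitting problem.

### 3.4 Other Fusion Graphs

Give the pair $k,l$ in (2.1) a weight $w_{kl}=w_{lk}\ge0$. For $S\subseteq[K]$ and $t\notin S$, let $\bar w_t$ be the mean of $w_{kt}$ over $k\in S$.

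**Proposition 3.5.** *The set $S$ is safe for $\mathcal U$ at every choice of the inputs outside $S$ if and only if, for all $P\subseteq S$,*

$$
\Big\|\sum_{k\in P}(X_k-\bar X_S)\Big\|_\infty+\lambda_2\sum_{t\notin S}\Big|\sum_{k\in P}(w_{kt}-\bar w_t)\Big|\le\lambda_2\sum_{k\in P,\ l\in S\setminus P}w_{kl}. \tag{3.1}
$$

For unit weights on the complete graph, the second term vanishes and (3.1) is cohesion.

For a chain, let $S$ be an interval containing neither endpoint, and let $P$ be a proper initial segment. The second term then equals the right side, so (3.1) forces all inputs in $S$ to be equal. This bears on the suggestion of Sasan and Vu to screen for points of discontinuity. A rule that is valid for all generators and inspects only such an interval can pool it only when its inputs are identical.

## 4 Algorithmic Consequences

### 4.1 General Recipe

For a set $S$ and an entry $e$, define

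$$
\varphi_{S,e}(P)=\lambda_2|P||S\setminus P|-\sum_{k\in P}(X_{k,e}-\bar X_{S,e}),\qquad P\subseteq S.
$$

1. Start with the single class $[K]$.
2. While some class $S$ and entry $e$ have $\min\varphi_{S,e}<0$, split $S$ into the smallest minimizer and its complement.
3. For the chosen generator, solve the pooled problem below, where the last sum is over unordered pairs of classes:

$$
\min_{(\theta_S)}\ \sum_S|S|\Big[A(\theta_S)-\langle\bar X_S,\theta_S\rangle+\lambda_1\|\theta_S\|_1\Big]+\lambda_2\sum_{\{S,S'\}}|S||S'|\,\|\theta_S-\theta_{S'}\|_1. \tag{4.1}
$$

**Theorem 4.1.** *In any order of splitting, steps 1 and 2 return $\Pi(\mathbb X)$. For $K\ge2$ they can be carried out in $O(d^2K\log^4K)$ arithmetic operations.*

Any set $S$ of $\|\cdot\|_\infty$-diameter at most $\lambda_2|S|$ is cohesive. If the populations fall into $G$ such groups, then (4.1) has at most $G$ matrices, even when the groups are unknown.

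### 4.2 Combining Pooling with Thresholding

Sasan and Vu (Theorem 3.3 and its proof) show that an estimator in $\mathcal M$ with a solution has one that is block diagonal along the components $C_1,\dots,C_m$ of their screening graph. Restrict the generator to such matrices and apply Theorem 3.2. The off-block entries no longer affect the objective, so they may be zeroed before $\Pi$ is computed. This can only coarsen $\Pi$.

For the Graphical Lasso, covariance and Ising generators, the restricted problem separates over blocks. Each block can then be pooled separately. If block $b$ has $K_b$ classes, the cost of one round of eigendecompositions falls from order $K\sum_b|C_b|^3$ to $\sum_bK_b|C_b|^3$.

## 5 Discussion

Requiring validity for more estimators makes the optimal reduction easier to find. Over all generators it has an explicit description and a nearly linear algorithm. Over convex invariant generators it is intractable.

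**Scope of the results.** The lower bounds concern a whole family, and their generators are constructed for the purpose. They do not say that pooling is hard for one named estimator. We do not prove membership in coNP. For other fusion graphs we characterize only local rules, and the global problem on a chain remains open. The computational gains above are operation counts; we report no experiments.

---

# Appendix

## A Conventions and Facts from Convex Analysis

We index coordinates by the entries on or above the diagonal, and double the off-diagonal coordinates of parameters. Then $\langle X,\theta\rangle=\sum_eX_e\theta_e$ and $\|\theta\|_1=\sum_e|\theta_e|$. Let $\delta_e$ be a coordinate vector and $\mathbf 1$ the all-ones vector. The objective for the populations in $S$ alone is $F_S^A$.

Cohesion of $S$ is equivalent to

$$
\Big\|\sum_{k\in P}(X_k-\bar X_S)\Big\|_\infty\le\lambda_2|P||S\setminus P|\qquad(P\subseteq S). \tag{A.1}
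$$

Complementing $P$ changes the sign of the sum. So (A.1) holds if and only if $\varphi_{S,e}\ge0$ for all $e$.

We use two standard facts (Rockafellar, 1970, Theorems 23.8 and 24.8).

**Optimality.** Let $A$ be closed, proper and convex, and put $\tilde A=A+\lambda_1\|\cdot\|_1$. A tuple $\Theta$ is a solution if and only if there are vectors $s_{kl}=-s_{lk}\in\partial\|\cdot\|_1(\Theta_k-\Theta_l)$ with

$$
X_k-\lambda_2\sum_{l\ne k}s_{kl}\in\partial\tilde A(\Theta_k)\quad\text{for all }k. \tag{A.2}
$$

For a pooled problem (4.1), the same holds with $s_{kl}$ multiplied by the size of class $l$.

**Cyclic monotonicity.** Suppose pairs $(\theta_k,Y_k)$ satisfy $\sum_i\langle Y_{k_i},\theta_{k_i}-\theta_{k_{i+1}}\rangle\ge0$ around every cycle. Then some closed proper convex $f$ has $Y_k\in\partial f(\theta_k)$ for all $k$.

## B Proofs of Theorem 3.2 and Proposition 3.5

The map $A\mapsto A+\lambda_1\|\cdot\|_1$ is a bijection on generators. We therefore take $\lambda_1=0$ in this section.

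### B.1 Part 1: Replacing a set by one of its members

**Lemma B.1.** *Suppose $S$ satisfies (3.1) and $F^A(\mathbb X;\Theta)$ is finite. For $j\in S$, let $\Theta^j$ be obtained by replacing every $\Theta_k$, $k\in S$, with $\Theta_j$. Then $F^A(\mathbb X;\Theta^j)\le F^A(\mathbb X;\Theta)$ for some $j$.*

*Proof.* Put $\Delta=F^A(\mathbb X;\Theta)-|S|^{-1}\sum_{j\in S}F^A(\mathbb X;\Theta^j)$. The generator terms cancel, leaving

$$
\Delta=\lambda_2\sum_{\substack{k<l\\k,l\in S}}w_{kl}\|\Theta_k-\Theta_l\|_1+\lambda_2\sum_{t\notin S}\sum_{k\in S}(w_{kt}-\bar w_t)\|\Theta_k-\Theta_t\|_1-\sum_{k\in S}\langle X_k-\bar X_S,\Theta_k\rangle.
$$

This is a sum over entries. The contribution of $e$ is the integral over $c\in\mathbb R$ of the same expression evaluated at the indicator of $\{k:\Theta_{k,e}>c\}$. If that set meets $S$ in $P$, the integrand is

$$
\lambda_2\sum_{k\in P,\ l\in S\setminus P}w_{kl}+\lambda_2\sum_{t\notin S}\pm\sum_{k\in P}(w_{kt}-\bar w_t)-\sum_{k\in P}(X_{k,e}-\bar X_{S,e}), \tag{B.1}
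$$

with a minus sign exactly when $t$ belongs to the set. By (3.1) it is nonnegative. Hence $\Delta\ge0$. ∎

*Proof of Proposition 3.5.* The lemma gives sufficiency. If (3.1) fails, then after complementing $P$ if necessary, (B.1) is negative for some entry $e$ and some choice of signs. Those signs prescribe a value in $\{0,\delta_e\}$ for each $t\notin S$.

Take a generator with domain $\{0,\delta_e\}$. Choose $A(\delta_e)-A(0)$ so that, given the prescribed outside values, the two constant assignments on $S$ have equal cost. Then choose the outside inputs large enough in magnitude to force those values. Since $\Delta<0$, assigning $\delta_e$ to $P$ and $0$ to $S\setminus P$ beats both constant assignments. So $S$ is not safe. ∎

From now on all weights equal one.

### B.2 Part 2: The partition and sufficiency

Suppose $\min\varphi_{S,e}<0$. The function $\varphi_{S,e}$ is submodular, so its minimizers are closed under intersection. Its smallest minimizer $P$ is nonempty and proper. For small $\eta>0$, it is the unique minimizer of $\varphi_{S,e}(\cdot)+\eta|\cdot|$.

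This perturbed function is the objective $F_S^{A_0}$ of the two-point generator

$$
A_0(0)=0,\qquad A_0(\delta_e)=\bar X_{S,e}+\eta, \tag{B.2}
$$

viewed as a function of the set assigned $\delta_e$. By Lemma B.1 and uniqueness, every cohesive subset of $S$ lies in $P$ or in $S\setminus P$.

Thus the recipe of Section 4.1 never splits a cohesive set, and it stops only when all classes are cohesive. Its classes are therefore the maximal cohesive sets. Cohesion persists as $\lambda_2$ increases, which proves (a) and the first claim of Theorem 4.1.

Apply Lemma B.1 to each class in turn. Any tuple can be replaced by one that is constant on classes and has no larger objective. On such tuples the objective is (4.1), which depends only on $R(\mathbb X)$. Hence $\Pi(\mathbb X)$ is safe and $R$ is computationally sufficient.

### B.3 Part 3: Necessity

**Lemma B.2.** *Fix $\mathbb X$. For each $C\in\Pi(\mathbb X)$, let $A_C$ be a generator with finite domain such that the zero tuple uniquely minimizes $F_C^{A_C}(\mathbb X;\cdot)$. Then there are a generator $A$ with finite domain, distinct points $V_C$, and numbers $\epsilon_C>0$ with these properties:*

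(i) *The unique minimizer of $F^A(\mathbb X;\cdot)$ is given by $\Theta_k=V_C$ for $k\in C$.*

(ii) *For every input $\mathbb X'$ there is a constant $c(\mathbb X')$ such that, whenever $\Theta_k=V_C+\epsilon_Cu_k$ with $u_k\in\operatorname{dom}A_C$ for $k\in C$,*

$$
F^A(\mathbb X';\Theta)=c(\mathbb X')+\sum_C\epsilon_CF_C^{A_C}(\mathbb X';u).
$$

*Proof.* We induct from the leaves of the splitting tree, where the claim is trivial. Suppose $S$ is split in entry $e$ into $P$ and $Q=S\setminus P$, and that $A_P$ and $A_Q$ have been constructed.

In (B.2), move the point $\delta_e$ to $V=\delta_e+\eta'\mathbf 1$, keeping its cost. There are finitely many assignments. So for small $\eta'>0$, the unique minimizer still assigns $V$ to $P$ and $0$ to $Q$. Define

$$
\begin{aligned}
A(V+\epsilon u)&=A_0(V)+\epsilon\big[A_P(u)-\lambda_2|Q|\langle\mathbf 1,u\rangle\big],&&u\in\operatorname{dom}A_P,\\
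A(\epsilon u')&=\epsilon\big[A_Q(u')+\lambda_2|P|\langle\mathbf 1,u'\rangle\big],&&u'\in\operatorname{dom}A_Q,
\end{aligned}
$$

and $A=+\infty$ elsewhere. The objective is within $O(\epsilon)$ of the two-point objective. So for small $\epsilon$, every minimizer at $\mathbb X$ uses points of the first kind on $P$ and of the second kind on $Q$.

All coordinates of $V$ are positive. Hence, for small $\epsilon$,

$$
\|V+\epsilon u-\epsilon u'\|_1=\|V\|_1+\epsilon\langle\mathbf 1,u-u'\rangle.
$$

The linear terms in $A$ therefore cancel the variable part of the penalty between $P$ and $Q$. On these assignments, and for every $\mathbb X'$, the objective is a constant plus $\epsilon(F_P^{A_P}+F_Q^{A_Q})$. Both claims follow by induction. ∎

Taking $\operatorname{dom}A_C=\{0\}$ completes the proof of (b).

For (c), let $R'$ be computationally sufficient and suppose $R'(\mathbb X)=R'(\mathbb X')$. Then a unique solution at $\mathbb X$ is also a solution at $\mathbb X'$.

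Fix an entry $e$, a sign $\sigma$ and $\eta>0$. Use the two-point generators $A_C(0)=0$ and $A_C(\sigma\delta_e)=\sigma\bar X_{C,e}+\eta$. By (A.1), they satisfy the hypothesis of Lemma B.2. By (i) and (ii), the zero tuple also minimizes each $F_C^{A_C}(\mathbb X';\cdot)$. Letting $\eta\downarrow0$ and varying $e$ and $\sigma$ gives

$$
\Big\|\sum_{k\in P}(X'_k-\bar X_C)\Big\|_\infty\le\lambda_2|P||C\setminus P|\qquad(P\subseteq C).
$$

The case $P=C$ shows that $\bar X'_C=\bar X_C$. The other cases then show that $C$ is cohesive for $\mathbb X'$. So $\Pi(\mathbb X)$ refines $\Pi(\mathbb X')$, and by symmetry they are equal. Thus $R(\mathbb X)=R(\mathbb X')$. ∎

## C Proofs of Proposition 3.3 and Theorem 3.4

### C.1 Part 1: Convex generators that use each entry once

Let the input be diagonal, with its diagonal entries ordered as $1,\dots,d$. Put $\pi_0=\{[K]\}$. For each $S\in\pi_{j-1}$, let $(z_{k,j})_{k\in S}$ minimize

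$$
\tfrac12\sum_{k\in S}(z_k-X_{k,j})^2+\lambda_2\sum_{k<l,\ k,l\in S}|z_k-z_l|.
$$

Obtain $\pi_j$ by splitting each $S$ into the level sets of this fit. The process has two properties.

- **(P1)** A subset of $S$ that is cohesive in entry $j$ is not split at step $j$. This follows from Lemma B.1 and uniqueness of the fit.
- **(P2)** Each $U\in\pi_j$ is cohesive in entry $j$. Indeed, optimality makes $X_{k,j}-\lambda_2\sum_{l\in U\setminus\{k\}}s_{kl}$ constant on $U$. By antisymmetry the constant is $\bar X_{U,j}$. Summing over $P\subseteq U$ gives (A.1) in that entry.

**Lemma C.1.** *Some strongly convex invariant generator has a solution whose classes of equal matrices are those of $\pi_d$.*

*Proof.* Number the classes of $\pi_{j-1}$ by $1,2,\dots$, and let $\nu_{k,j}$ be the number of the class of $k$. Fix $\Gamma>2\max|z_{k,j}|$ and set

$$
\theta_{k,j}=\epsilon^j(\Gamma\nu_{k,j}+z_{k,j})>0.
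$$

The level sets of $k\mapsto\theta_k$ form $\pi_d$. Within a class of $\pi_{j-1}$, let $s_{kl,j}$ be the multipliers of the scalar fit. Between classes, let $s_{kl,j}=\operatorname{sign}(\nu_{k,j}-\nu_{l,j})$. These are valid subgradients at $\theta_k-\theta_l$.

Put $Y_{k,j}=X_{k,j}-\lambda_2\sum_{l\neq k}s_{kl,j}$. It does not depend on $\epsilon$, and $Y_{k,j}-z_{k,j}$ is constant on each class of $\pi_{j-1}$. In particular, $Y_k$ is constant on the classes of $\pi_d$.

Consider a cycle through at least two distinct classes of $\pi_d$, without repetition. Let $j$ be the first step at which its members are not all in one class. Earlier entries contribute nothing, so

$$
\sum_i\langle Y_{k_i},\theta_{k_i}-\theta_{k_{i+1}}\rangle=\frac{\epsilon^j}{2}\sum_i(z_{k_i,j}-z_{k_{i+1},j})^2+O(\epsilon^{j+1}).
$$

There are finitely many such cycles, so all these sums are positive for small $\epsilon$. They remain positive when $Y_k$ is replaced by $Y_k-\gamma\theta_k$ for small $\gamma>0$. Hence some closed proper convex $f$ has $Y_k-\gamma\theta_k\in\partial f(\theta_k)$ for all $k$. The generator

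$$
A(\theta)=f(\operatorname{diag}\theta)+\tfrac\gamma2\|\theta\|_F^2-\lambda_1\operatorname{tr}\theta
$$

is strongly convex and invariant. The diagonal matrices with diagonals $\theta_k$ satisfy (A.2). ∎

*Proof of Proposition 3.3.* Repeat the full list of profiles $K$ times along the diagonal. The new input has the same cohesive sets. A partition of $[K]$ can be strictly refined at most $K-1$ times, so some pass through the list makes no split. At that point all classes are cohesive by (P2). No cohesive set is ever split, by (P1). So the final partition is $\Pi(\mathbb X)$, and Lemma C.1 and Theorem 3.2 finish the proof. ∎

### C.2 Part 2: The construction

After rescaling, we may take $\lambda_2=1$. We reduce from Set Splitting. An instance consists of nonempty sets $C_1,\dots,C_m\subseteq[n]$ of size at most three. It is *splittable* if some $J\subseteq[n]$ meets every $C_j$ and contains none of them. Deciding this is NP-complete (Garey & Johnson, 1979, problem SP4).

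The populations come in *types*. Those of one type have identical inputs, and their number is the *weight* $\omega$ of the type. Given $H\ge1$, put

$$
N=2n+2m+H,\qquad W=4N,\qquad\eta=\frac1{4W},\qquad M=1000W^2.
$$

The *core* type $0$ has weight $M$ and input zero. The other types, called *light*, are listed below. Each has a set $I(u)$ of light types and a budget $\beta_u\le W$.

| Type $u$ | Weight $\omega_u$ | $I(u)$ | $\beta_u$ |
|---|---|---|---|
| $p_i$, $i\le n$ | $1$ | all light types except $p_i,q_i$ | $4N$ |
| $a_j$, $j\le m$ | $1$ | $\{p_i:i\in C_j\}$ | $\lvert C_j\rvert-1/2$ |
| $g$ | $3N$ | $\{a_1,\dots,a_m\}$ | $1/2$ |
| $q_i$, $i\le n$ | $1$ | all light types except $p_i,q_i$ | $N$ |
| $b_j$, $j\le m$ | $1$ | $\{q_i:i\in C_j\}$ | $\lvert C_j\rvert-1/2$ |
| $t_h$, $h\le H$ | $1$ | $\{b_1,\dots,b_m\}$ | $1/2$ |

The light types have total weight $W$, so $K=M+W$. We call the $t_h$ *targets*.

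Each light type $u$ owns a diagonal entry $e(u)$. These entries are distinct, except that $e(p_i)=e(q_i)$, and there are no other diagonal entries. Let $\sigma_{q_i}=-1$ for all $i$, and let $\sigma_u=1$ for the other types. For light $v$, define

$$
\xi_{v,e(u)}=\begin{cases}\sigma_v&\text{if }e(v)=e(u),\\0&\text{if }v\in I(u),\\-1+\eta&\text{otherwise,}\end{cases}
$$

with $\xi_{v,e}=0$ off the diagonal. The input of type $v$ is

$$
X_v=M\xi_v+\sigma_v(\omega_v+\beta_v)\delta_{e(v)}.
$$

Adding $cI$ to every input is offset by adding $c\operatorname{tr}\theta$ to the generator. So the inputs can be made positive definite without affecting what follows.

### C.3 Part 3: Splittable instances

**Lemma C.2.** *If the instance is splittable, some strongly convex invariant generator gives distinct estimates to the core and the $H$ targets.*

*Proof.* Let $J$ split the instance. List the types $p_i$ with $i\in J$, then all $a_j$, then $g$, then $q_i$ with $i\notin J$, then all $b_j$, and finally the targets. This lists one owner of each diagonal entry. Run the process of Section C.1 in this order. By (P1), no type is split.

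We claim that each listed type $u$ is outside the class $U$ of the core after its own step. Suppose $u$ is the first exception, and put $e=e(u)$. Let $U'$ be the set of other light types in $U$, and let $\omega'$ be their total weight.

By (P2), $U$ is cohesive in entry $e$. Comparing type $u$ with the rest of $U$ gives

$$
M+\omega_u+\beta_u-\frac{\sum_{v\in U'}\omega_v\sigma_uX_{v,e}}{M+\omega'}\le M+\omega_u+\omega'.
$$

Equivalently,

$$
\beta_u\le\sum_{v\in U'}\omega_v\Big(1+\frac{\sigma_uX_{v,e}}{M+\omega'}\Big).
$$

The bracket equals one when $v\in I(u)$. Otherwise $\sigma_uX_{v,e}\le-(1-\eta)M$, so the bracket is at most $\eta+W/M$. Since $W(\eta+W/M)<1/2$, we obtain

$$
\beta_u<\tfrac12+\sum_{v\in I(u)\cap U'}\omega_v. \tag{C.1}
$$

All earlier listed types are outside $U$. The sum in (C.1) is therefore:

- at most $4N-2$ for $p_i$;
- at most $N-2$ for $q_i$, because $g$ has left;
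- at most $|C_j|-1$ for $a_j$ and $b_j$, because $J$ splits $C_j$;
- zero for $g$ and for the targets.

Each case contradicts (C.1), which proves the claim.

In every entry other than its own, a target has input in $[-M,0]$. Together with the core, it therefore forms a set that is cohesive in that entry. By (P1), it stays with the core until its own step. So the targets leave one at a time and end in distinct classes. Now apply Lemma C.1. ∎

### C.4 Part 4: Unsplittable instances

**Lemma C.3.** *Suppose the instance is not splittable, and let $A$ be any closed proper convex generator. Every solution that is constant on types gives all targets the estimate of the core.*

*Proof.* Apply the optimality conditions to the problem pooled over types. Write $Y_u\in\partial\tilde A(\Theta_u)$ for the resulting subgradients. Put $\theta_u=\Theta_u-\Theta_0$, $y_u=Y_u-Y_0$ and $s_u=s_{u0}$. With sums running over light types,

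$$
y_u=X_u-(M+\omega_u)s_u-\sum_{v\ne u}\omega_v(s_{uv}+s_v). \tag{C.2}
$$

In particular,

$$
\|y_u-M(\xi_u-s_u)\|_\infty\le3W. \tag{C.3}
$$

The convex function $G(\theta)=\tilde A(\Theta_0+\theta)-\tilde A(\Theta_0)-\langle Y_0,\theta\rangle$ is nonnegative, vanishes at zero, and has $y_u\in\partial G(\theta_u)$. Thus $E_u:=\langle\theta_u,y_u\rangle\ge G(\theta_u)\ge0$. The subgradient inequality at $\theta_v$ then gives

$$
\langle\theta_u,y_v\rangle\le G(\theta_u)-G(\theta_v)+E_v\le E_u+E_v. \tag{C.4}
$$

**Step 1: A type moves mainly in its own entry.** Let

$$
r_u=\max(\sigma_u\theta_{u,e(u)},0),\qquad\rho_u=\|\theta_u\|_1-r_u.
$$

Call $u$ *active* if $r_u>0$. For active $u$, define

$$
\ell_{uv}=\sigma_u(s_{uv,e(u)}+s_{v,e(u)}),\qquad L_u=\sum_{v\ne u}\omega_v\ell_{uv}.
$$

If $\sigma_u\theta_{v,e(u)}<r_u$, then $\sigma_us_{uv,e(u)}=1$. Otherwise $\sigma_us_{v,e(u)}=1$. In either case $\ell_{uv}\ge0$.

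By (C.2), entry $e(u)$ contributes $r_u(\beta_u-L_u)$ to $E_u$ when $u$ is active. Every nonzero coordinate counted in $\rho_u$ has $s_{u,e}\xi_{u,e}\le1-\eta$. By (C.3), these coordinates together contribute at most $-(\eta M-3W)\rho_u=-247W\rho_u$.

Since $E_u\ge0$, an inactive type has $\theta_u=0$, and an active type has $L_u\le\beta_u$. Moreover, every light type satisfies

$$
E_u\le Wr_u,\qquad\rho_u\le r_u/247. \tag{C.5}
$$

**Step 2: Types that move less use up the budget.** Suppose $u$ is active, $v\in I(u)$ and $r_v\le r_u$. Put $e=e(u)$. By (C.3), $\|y_v\|_\infty\le2M+3W$. Then (C.4) and (C.5) give

$$
\sigma_uy_{v,e}\le2W+\frac{2M+3W}{247}.
$$

Because $\xi_{v,e}=0$, (C.3) now yields

$$
-\sigma_us_{v,e}\le\frac{5W}{M}+\frac{2M+3W}{247M}<\frac1{10}.
$$

Also $|\theta_{v,e}|\le\rho_v<r_u$, so $\sigma_us_{uv,e}=1$. Therefore

$$
\ell_{uv}=1+\sigma_us_{v,e}>\tfrac9{10}. \tag{C.6}
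$$

Comparing (C.6) with $L_u\le\beta_u$ gives three implications.

1. If $u$ is $g$ or a target and is active, then $r_v>r_u$ for every $v\in I(u)$.
2. If $u$ is $a_j$ or $b_j$ and is active, then $r_v>r_u$ for some $v\in I(u)$. Here we use $0.9|C_j|>|C_j|-1/2$.
3. If $q_i$ is active, then $r_g>r_{q_i}$, because $0.9\cdot3N>N$.

**Step 3: An entry cannot be used both early and late.** Suppose $r_{p_i}>r_g$ and $q_i$ is active. Let $e$ be the entry that $p_i$ and $q_i$ share.

By (C.6), $\ell_{p_ig}=1+s_{g,e}$ and $s_{g,e}>-1$. The latter forces $\theta_{g,e}\ge0>\theta_{q_i,e}$, so $\ell_{q_ig}=1-s_{g,e}$. Hence

$$
6N=\omega_g(\ell_{p_ig}+\ell_{q_ig})\le L_{p_i}+L_{q_i}\le5N,
$$

a contradiction.

**Step 4: Conclusion.** Suppose a target is active. By implications 1 and 2, every $C_j$ contains an $i$ with $q_i$ active. By implication 3, $g$ is active.

By implications 1 and 2 again, every $C_j$ contains an $i$ with $r_{p_i}>r_{a_j}>r_g$. Step 3 shows that this $q_i$ is inactive. So $\{i:q_i\text{ is inactive}\}$ splits the instance, contrary to assumption.

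All targets are therefore inactive, and $\theta_{t_h}=0$ by Step 1. ∎

### C.5 Proof of Theorem 3.4

Types are cohesive. So by Lemma B.1, any estimator with a solution has one that is constant on types.

**(a)** Take $H=1$. By Lemmas C.2 and C.3, the target and a core population form a safe pair exactly when the instance is not splittable.

**(b)** Put $N_0=2n+2m$ and $H=N_0^{\lceil1/\varepsilon\rceil}$. The construction has polynomial size, and $K=O(H^2)$.

If the instance is splittable, every safe partition has more than $H$ classes. Otherwise, the partition into types with the targets merged into the core is safe, and it has $N_0+2$ classes.

We may assume $\varepsilon<1/2$. For large $N_0$ we have $K^{1/2-\varepsilon}(N_0+2)<H$. So the proposed algorithm would decide Set Splitting.

**(c)** Take $H=1$, and let $S$ consist of the core and the target. Form $\mathbb X'$ by replacing the inputs in $S$ with their mean.

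If the instance is splittable, the generator of Lemma C.2 has a unique solution at each input. That solution is constant on $S$ at $\mathbb X'$, but not at $\mathbb X$. So every sufficient reduction separates the two inputs.

Suppose the instance is not splittable. The two objectives agree on tuples that are constant on $S$. Restricting to such tuples changes neither infimum. For $\mathbb X'$ this follows from Lemma B.1. For $\mathbb X$, apply Lemma C.3 to $A$ plus the indicator of an arbitrarily large closed ball, for which a minimizer exists.

The restricted minimizers are thus solutions at both inputs. By the same lemmas, they exist whenever either input has a solution. Hence the map that identifies only $\mathbb X$ and $\mathbb X'$ is sufficient. A minimal reduction is a function of this map, so it identifies them too. ∎

## D Proof of Theorem 4.1

Correctness was shown in Section B.2. It remains to bound the number of operations.

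For each current class $S$ and entry $e$, store the values $X_{k,e}$, $k\in S$, in decreasing order at the leaves of a balanced binary tree. For the list $L$ below a node, with partial sums $\Sigma_j$, define

$$
h_L(\tau)=\max_{1\le j\le|L|}\big(\Sigma_j+\lambda_2j^2-\tau j\big).
$$

At the root, $h_L(\bar X_{S,e}+\lambda_2|S|)=-\min\varphi_{S,e}$. If this is positive, the first $j$ leaves form the smallest minimizer, where $j$ is the least maximizing index.

**Queries.** Suppose the children hold lists $L_1$ and $L_2$, and $L_1$ has length $n_1$ and sum $\Sigma$. Then

$$
h_L(\tau)=\max\Big\{h_{L_1}(\tau),\ \Sigma+\lambda_2n_1^2-\tau n_1+h_{L_2}(\tau-2\lambda_2n_1)\Big\}.
$$

The first function has slopes at least $-n_1$, and the second has slopes at most $-n_1-1$. So they cross at a unique point $\tau^*$.

Store $\tau^*$, the length and the sum at each node. Empty children are skipped. A single descent, going left at ties, then finds $h_L(\tau)$ and its least maximizing index in $O(\log K)$ operations.

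**Updates.** To find $\tau^*$ from the data of the children, simulate their two descents at the unknown argument $\tau^*$. Each comparison of $\tau^*$ with a known number is decided by evaluating the two functions at that number. The descents return two lines of different slopes, which meet at $\tau^*$. This costs $O(\log^2K)$ operations.

Deleting a leaf therefore costs $O(\log^3K)$, with no rebalancing needed. Building a new tree costs $O(\log^2K)$ per leaf.

**Total cost.** At each split, delete the smaller part from all the trees of its class and build new trees for it. A population lies in the smaller part at most $\log_2K$ times. So all updates together cost $O(d^2K\log^4K)$. Fewer than $2K$ classes ever arise, and testing one costs $O(d^2\log K)$. ∎
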